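# Annealing with the Gibbs Sampler Is Optimal for Estimating a Black-Box Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a Hamiltonian on $\{0,1\}^n$ are needed to estimate its partition function within relative error $\varepsilon$, with failure probability $\delta$. Suppose that the single-site Gibbs sampler has relaxation time at most $\tau$ at every temperature, and that a cooling schedule with $\ell$ steps gives bounded relative variance. At high precision, the doubly adaptive estimator of Haddadan, Zhuang, Cousins and Upfal then uses $\tilde O(\ell\tau/\varepsilon^2)$ steps. Lower bounds for sampling oracles do not contain the factor $\tau$. Under mild conditions on the parameters, we prove three results. (1) Every algorithm needs $\Omega(\ell\tau\varepsilon^{-2}\ln(1/\delta))$ evaluations, even if it may evaluate the Hamiltonian at arbitrary states. (2) Annealing with the Gibbs sampler attains this bound up to a constant factor. (3) For sums of $\Theta(\ell)$ small disjoint factors, the optimal cost is lower by a factor of exactly $\Theta(\ln\ell)$. In particular, counting can require $\Omega(n^2/(\varepsilon^2\ln^2n))$ evaluations when the sampler mixes in $O(n\ln n)$ steps.

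## 1 Introduction

Rigorous estimators of the Gibbs partition function (GPF) follow a common plan. They choose $\ell$ temperatures, run a Markov chain at each, and combine about $1/\varepsilon^2$ nearly independent samples per temperature. If the chains have relaxation time $\tau$, this takes about $\ell\tau/\varepsilon^2$ steps.

The number of samples is now well understood [5, 10]. The number of steps is a separate question. Haddadan, Zhuang, Cousins and Upfal [7, §1.1] observe that a sampler discards almost all of its trace, so an estimator that uses the whole trace might save a factor as large as the mixing time. Their algorithm replaces a loose mixing bound by the true relaxation time in the leading term. They suggest that further progress will need estimators with smaller ranges and smaller relative trace variances.

We show that in the worst case no estimator can reduce this leading term. Our lower bound is stated for the ordinary Gibbs sampler, and it also applies to algorithms that do not use that chain. It covers multi-site moves, tempering, learned proposals, and any other method that learns about the model by computing energies.

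### 1.1 Preliminaries and Prior Work

For a Hamiltonian $H:\{0,1\}^n\to\{0\}\cup[1,\infty)$, write
$$Z(\beta)=\sum_xe^{-\beta H(x)},\qquad \pi_\beta(x)=e^{-\beta H(x)}/Z(\beta).$$
The *Gibbs sampler* $\mathcal G_{H,\beta}$ resamples a uniformly chosen coordinate from its conditional law under $\pi_\beta$. Each step needs one new evaluation of $H$. The chain is reversible with nonnegative eigenvalues, and its relaxation time $\tau_{\rm rx}$ is the inverse of its spectral gap.

For a schedule $0=\beta_0<\dots<\beta_\ell=\beta^*$, the two halves of Huber's paired product estimator [8] have the same relative variance $\mathbb V_{\rm rel}$, given by
$$1+\mathbb V_{\rm rel}=\prod_{i<\ell}\frac{Z(\beta_i)Z(\beta_{i+1})}{Z\big((\beta_i+\beta_{i+1})/2\big)^2}.\tag{1}$$
We write $Q=Z(\beta^*)/Z(0)$ and $q=\ln(1/Q)$.

**Problem 1.** The input consists of $n$, $\tau$, parameters $\varepsilon,\delta\in(0,1/4]$, a schedule from $0$ to $\beta^*$ with at most $\ell$ steps, and an oracle that returns $H(x)$ for any $x$. It is promised that

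- **(P1)** $\tau_{\rm rx}(\mathcal G_{H,\beta})\le\tau$ for all $\beta\in[0,\beta^*]$, and
- **(P2)** $\mathbb V_{\rm rel}\le1$.

An algorithm has *cost* $m$ if on every such instance, with probability at least $1-\delta$, it makes at most $m$ evaluations and returns a value in $(1\pm\varepsilon)Z(\beta^*)$.

The algorithm receives a good schedule and the bound $\tau$ for free, which only strengthens a lower bound.

**Upper bounds.** Following [8, 15], Kolmogorov [10] obtained schedules of length $O(q\ln H_{\max})$ with bounded relative variance. Given a mixing bound $T$ for its product chain, the algorithm SuperChainTraceGibbs of [7, Thm. 2.4 and Table 1] uses
$$\tilde O\Big(\ln\frac1\delta\Big(\frac{T\cdot{\rm relR}}{\varepsilon}+\frac{\ell\tau}{\varepsilon^2}\Big)\Big)\tag{2}$$
steps, where ${\rm relR}$ is the relative range of the estimators. The second term bounds their *trace variance term* and dominates at high precision.

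**Lower bounds.** Consider an oracle that returns only the energy of an exact sample. Kolmogorov [10] proved that $\Omega(q/\varepsilon^2)$ calls are needed. Guo, Liu, Yang, Yin and Zhang [5] improved this to the optimal $\Omega(\min\{q\ln h,q^2\}/\varepsilon^2)$, where $h$ bounds the mean energy. These bounds do not involve a relaxation time, and the algorithm cannot see or choose states.

The closest result with an evaluation oracle is the bound $d^{1-o(1)}/\varepsilon^{2-o(1)}$ of Ge, Lee and Lu [4] for log-concave densities on $\mathbb R^d$. Like them, we hide a small bias in many independent blocks. To our knowledge, no earlier lower bound on evaluations multiplies the number of samples by the relaxation time.

### 1.2 Our Main Contributions

- We prove that Problem 1 has complexity $\Theta(\ell\tau\varepsilon^{-2}\ln(1/\delta))$, with no logarithmic gap, for $\tau$ ranging from nearly linear to exponential in $\ell$ (Theorems 2.4 and 2.10).
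- We prove that for sums of $\Theta(\ell)$ disjoint factors with values in $\{0,1,2\}$, the complexity is $\Theta(\ell\tau\varepsilon^{-2}\ln(1/\delta)/\ln\ell)$ (Theorems 2.7 and 2.10).
- We deduce a nearly quadratic separation between counting and sampling (Corollary 2.9).

## 2 Lower Bounds and Matching Algorithms

This section gives the constructions and states the results. All proofs are in the appendix.

**Notation and Setting Parameters.** The letters $c,C$ denote positive absolute constants that may change from line to line. For a weight function $\omega\ge0$ on a cube, let $|\omega|$ be its total mass, and put
$$V_\omega(f)=\min_{a}\sum_x\omega(x)(f(x)-a)^2,\qquad D_\omega(f)=\sum_{\text{edges }xx'}\min\{\omega(x),\omega(x')\}(f(x)-f(x'))^2.$$
Let $\gamma(\omega)$ be the least constant such that $V_\omega(f)\le\gamma(\omega)D_\omega(f)$ for all $f$.

We fix a small constant $c_0$, then a large constant $C_1$, then a large constant $C_0$. Both lower bounds use the following parameters:

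- $g=\lceil2\log_2(10\ell)\rceil$, and $M$ is the largest multiple of $g$ that is at most $c_0\ell$.
- $w$ is the largest power of two that is at most $\tau/\ell$, and $\beta^*=\ln w$.
- $b$ is the least even integer that is at least $C_1\ln\frac{\tau}{\varepsilon\delta}$.
- $\eta=600\varepsilon/M$.

Under the hypotheses of either lower bound, $\ell$ is large, $M=\Theta(\ell)$, $\eta\le1/2$, $w\ge b$ and $2^b\ge bw^2$.

### 2.1 Blocks with hidden holes

A *block* is a copy of $\{0,1\}^{b/2}\times\{0,1\}^{b/2}$. A point is a *leaf* if both halves have odd Hamming weight. The other points form the *backbone*. A quarter of the points are leaves, and no two leaves are adjacent.

An unknown set $A$ of leaves, of density about $1/w$, will consist of *holes*. At $\beta^*$ each hole has $w$ times the weight of a backbone point. Changing the density of holes by a factor $1+\eta$ in each of $M$ blocks then changes $Z$ by a factor $1+\Omega(\varepsilon)$. Detecting this change by testing one leaf at a time takes about $w/\eta^2=\Theta(\ell\tau/\varepsilon^2)$ tests.

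Call $A$ *scattered* if, for a fixed absolute constant $C$ and every function $\phi$ on the block,
$$\sum_{z\in A}\phi(z)^2\le C\Big(\frac{D_1(\phi)}b+\frac{\|\phi\|_2^2}w\Big).\tag{3}$$
Here $D_1$ refers to the constant weight $1$.

**Lemma 2.1.** *Partition the leaves into cells. Suppose that each cell independently contributes at most one point to $A$, and that each leaf lies in $A$ with probability at most $2/w$. Then $A$ is scattered with probability at least $1-4^{-b}$.*

**Lemma 2.2.** *Let $1\le\Lambda\le w$. Let $\lambda\ge0$ equal $1$ on the backbone, be at most $\Lambda$ on $A$, and be at most $1$ on the other leaves. Then $\gamma(\lambda)\le C\Lambda$. If $A$ is scattered, then also $\gamma(\lambda)\le Cw/b$.*

**Lemma 2.3.** *For each fixed $C$, there is a schedule from $0$ to $\beta^*$ with at most $O(M)+\log_2w$ steps that satisfies (P2) for every $H$ with*
$$-CMe^\beta/w\ \le\ \mathbb E_{\pi_\beta}H-M\ \le\ CMe^{-\beta}\qquad(0\le\beta\le\beta^*).\tag{4}$$

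The main difficulty is that one evaluation involves all $M$ blocks. If $H$ simply counted holes, an algorithm could test $M$ leaves at once, and we would lose the factor $\ell$. The next two subsections prevent this in different ways.

### 2.2 The masked Hamiltonian

**Theorem 2.4.** *Let $\ell\ge2$ and $C_0\,\ell\ln^2\ell\,\ln\frac\tau{\varepsilon\delta}\le\tau\le2^{\ell/2}$. Every algorithm for Problem 1 has cost*
$$\Omega\Big(\frac{\ell\tau}{\varepsilon^2}\ln\frac1\delta\Big).$$
*This holds for integer Hamiltonians with $n=O(\ell\ln\frac\tau{\varepsilon\delta})$, $H_{\max}=O(\ell\ln\ell)$ and $q=O(\ell\ln\tau)$.*

Take $M$ blocks with hole sets $A_1,\dots,A_M$, arranged in groups of $g$. Give each group a *counter* $y\in\{0,1\}^{2g}$, so that $n=M(b+2)$. The *level* $k$ of a group is the number of leading ones of its counter. The $j$th block of the group is *active* if $k\ge g+j$.

For a state $x$, let $K(x)$ be the sum of $2g-k$ over all groups. Let $S(x)$ be the set of active blocks that are at a leaf. Call $x$ *valid* if every block in $S(x)$ is at a hole. Define
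$$H(x)=M+K(x)+\begin{cases}-|S(x)|&\text{if $x$ is valid},\\ g\,|S(x)|&\text{otherwise.}\end{cases}\tag{5}$$

The functions $K$ and $S$ are known to the algorithm. An evaluation therefore reveals only whether *all* the tested leaves are holes. The counters keep this global test from creating a bottleneck: blocks become active only at temperatures where invalid states are already heavily penalized.

For $\rho\in\{0,\eta\}$, let $\mathbb P_\rho$ make each leaf a hole independently with probability $(1+\rho)/w$. Put $\alpha_i=|A_i|/2^b$. An instance is *$\rho$-good* if every $A_i$ is scattered and every $\alpha_i$ lies in $(1\pm\eta/10)(1+\rho)/(4w)$. In particular, good instances have $1/(8w)\le\alpha_i\le1/w$.

**Lemma 2.5.** *Every good instance satisfies (4), and has $\tau_{\rm rx}(\mathcal G_{H,\beta})\le CMw$ for all $\beta\in[0,\beta^*]$.*

**Lemma 2.6.** *If $H$ is $0$-good and $H'$ is $\eta$-good, then $Z_{H'}(\beta^*)\ge(1+3\varepsilon)Z_H(\beta^*)$.*

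### 2.3 Sums of small factors

The Hamiltonian (5) couples all the variables. Almost the same bound holds with no coupling between blocks. Call $H$ an *$M$-sum* if $H(x)=\sum_{i=1}^Mh_i(x_i)$, where the $x_i$ are known disjoint blocks of equal size and each $h_i$ takes values in $\{0,1,2\}$.

**Theorem 2.7.** *Let $\ell\ge2$ and $C_0\,\ell\ln\frac\tau{\varepsilon\delta}\le\tau\le2^{\ell/2}$. On $M$-sums with $M=\Theta(\ell)$ and blocks of $\Theta(\ln\frac\tau{\varepsilon\delta})$ variables, every algorithm for Problem 1 has cost*
$$\Omega\Big(\frac{\ell\tau}{\varepsilon^2\ln\ell}\ln\frac1\delta\Big).$$

Here the holes are hidden by noise. Each leaf $z$ of block $i$ carries a bit $X_{i,z}$ held by Alice and a bit $Y_{i,z}$ held by Bob. Put $h_i=1$ on the backbone and $h_i(z)=2-X_{i,z}-Y_{i,z}$ on leaves. The holes are the leaves where both bits are $1$.

Partition the leaves of each block into cells of size $w$. In this construction, $\mathbb P_\rho$ fills the cells independently as follows.

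- One uniformly random position $J$ is *special*. Its two bits are each uniform, and they agree with probability $(1+\rho)/2$.
- Every other position is *ordinary*. It independently receives a uniformly random owner, Alice or Bob. The owner's bit is uniform and the other bit is $0$.

**Lemma 2.8.** *Let $\Pi$ be the transcript of a deterministic two-party protocol on $(X,Y)$, and let $\Pi_\rho$ be its law under $\mathbb P_\rho$. For any number of cells, $w\ge2$ and $0\le\rho\le1/2$,*
$${\rm KL}(\Pi_\rho\,\|\,\Pi_0)\le\frac{640\rho^2}{w}\,{\rm Ent}(\Pi_\rho),$$
*where ${\rm Ent}$ is Shannon entropy.*

Woodruff and Zhang [16] proved a constant-error communication lower bound for estimating a sum of disjointness instances. Lemma 2.8 is a divergence version, which also yields the factor $\ln(1/\delta)$. Its proof combines the data processing method of Hadar, Liu, Polyanskiy and Shayevitz [6] with the cut-and-paste argument of Bar-Yossef, Jayram, Kumar and Sivakumar [1].

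**Corollary 2.9.** *For infinitely many $n$ and all $\varepsilon\in[1/n,1/4]$, there is a family of Hamiltonians on $\{0,1\}^n$ with the following two properties. The Gibbs sampler has relaxation time $O(n)$ and mixing time $O(n\ln n)$ throughout $[0,\beta^*]$. Estimating $Z(\beta^*)$ with success probability $3/4$ takes $\Omega(n^2/(\varepsilon^2\ln^2n))$ evaluations.*

### 2.4 Matching algorithms

To show that the lower bounds are exact, we need (2) without its range term and hidden logarithms. Classical estimators suffice: annealed importance sampling [14], run in both directions and combined by an acceptance ratio [2, 3].

**Theorem 2.10.** *Problem 1 can be solved at cost $O(\ell\tau\varepsilon^{-2}\ln(1/\delta))$ by running the Gibbs sampler. On $M$-sums with $M\ge2$, it can be solved at cost $O(\ell\tau\varepsilon^{-2}\ln(1/\delta)/\ln M)$.*

| Oracle and class | Complexity | Source |
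|---|---|---|
| Energies of exact samples | $\Theta(\min\{q\ln h,q^2\})$ | [5, 10] |
| Evaluations of a general $H$ | $\Theta(\ell\tau)$ | Theorems 2.4, 2.10 |
| Evaluations of a $\Theta(\ell)$-sum | $\Theta(\ell\tau/\ln\ell)$ | Theorems 2.7, 2.10 |

*Table 1. Oracle calls at constant $\delta$, in units of $1/\varepsilon^2$.*

## 3 Conclusions: scope and limitations of the bounds

The trace variance term in (2) is intrinsic to the problem. In the worst case it cannot be improved by a better estimator, by sharing work across temperatures, or by changing the chain. Going below $\ell\tau/\varepsilon^2$ requires structure beyond (P1) and (P2). Even a known decomposition into small disjoint factors saves only a logarithm.

**Limitations.** These are oracle bounds, and they do not apply to explicitly given Ising or voting models. They do not concern the range term in (2), or values of $\tau$ outside the stated ranges. They are exact in terms of the schedule length. In terms of $q$, Theorem 2.4 gives $\Omega(\tau q/(\varepsilon^2\ln\tau))$, which is a factor $O(\ln\tau\ln H_{\max})$ below the cost with Kolmogorov's schedule. We leave this gap open.

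## A Appendix

### A.1 Tools used in the proofs

**Poincaré constants.** In the Dirichlet form of the Gibbs sampler, the edge $xx'$ has coefficient $\frac1n\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}$. Hence $\tau_{\rm rx}\le2n\gamma(\pi_\beta)$. By tensorization of variance, $\gamma(\omega\otimes\omega')\le\max\{\gamma(\omega),\gamma(\omega')\}$. A constant weight has $\gamma=1/2$. See [11] for background.

**Gluing.** Let $f$ have means $a,a'$ under the normalized weights $\omega,\omega'$. Let $\nu$ be a measure on pairs whose marginals are at most $\omega$ and $\omega'$. Write $a-a'=(a-f(x))+(f(x)-f(x'))+(f(x')-a')$, square, and sum against $\nu$. This gives
$$|\nu|(a-a')^2\le3V_\omega(f)+3V_{\omega'}(f)+3\sum\nu(x,x')(f(x)-f(x'))^2.\tag{6}$$
We use this inequality in the manner of the decomposition theorems of [9, 13].

**Testing.** Suppose that each $\mathbb P_\rho$, for $\rho\in\{0,\eta\}$, gives probability at least $1-\delta/4$ to a finite set of good instances. Suppose that all good instances satisfy (P1) and (P2) with one common schedule, and that the two sets are separated as in Lemma 2.6.

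Run an algorithm of cost $m$, stopping it after $m$ evaluations. Since $1+3\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}$, comparing its output with a threshold identifies $\rho$ with error at most $\delta'=5\delta/4\le5/16$ under either law. By data processing, the laws $\mathcal T_\rho$ of its coins and oracle answers satisfy
$${\rm KL}(\mathcal T_\eta\|\mathcal T_0)\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge c\ln\frac1\delta.\tag{7}$$

**Coin weighing (Lindström [12]).** For each fixed $k$, there is a $0/1$ matrix with $M$ columns and $O(M/\ln M)$ rows that is injective on $\{0,\dots,k\}^M$.

### A.2 Missing proofs: blocks and schedules

**Proof of Lemma 2.1.** Let $P$ be simple random walk on the block, and let $R=(I-P+I/w)^{-1}$. The entries of $R$ are nonnegative and depend only on Hamming distance. Its rows sum to $w$.

The eigenvalues of $R$ are $\xi(s)=(2s/b+1/w)^{-1}$, with multiplicity $\binom bs$. So for $s\sim{\rm Bin}(b,1/2)$,
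$$R(x,x)=\mathbb E\xi(s),\qquad\sum_{x'\ne x}R(x,x')^2={\rm Var}\,\xi(s).$$
Splitting into the cases $s\ge b/4$, $1\le s<b/4$ and $s=0$ gives
$$\mathbb E(\xi(s)-\xi(b/2))^2\le4\,\mathbb E(2s/b-1)^2+b^2e^{-b/8}+w^22^{-b}\le C/b.$$
Thus every entry of $R$ is at most $C$. Each distance from $1$ to $b-1$ occurs at least $b$ times in a row. Hence $R(x,x')\le C/b$ unless $x'$ is $x$ or its antipode.

Apart from these two terms, $\sum_{z\in A}R(x,z)$ is a sum of independent variables in $[0,C/b]$, with total mean at most $2$. By Chernoff's bound, it exceeds a suitable constant with probability at most $8^{-b}$. A union bound over $x$ shows that, with probability at least $1-4^{-b}$, the symmetric submatrix $R_{A\times A}$ has row sums, and hence norm, at most $C$. In that case $\|1_AR^{1/2}\|^2\le C$, so
$$\sum_{z\in A}\phi(z)^2\le C\langle\phi,R^{-1}\phi\rangle.$$
This is (3). ∎

**Proof of Lemma 2.2.** Given $f$, let $\tilde f$ agree with $f$ on the backbone. At each leaf, let $\tilde f$ be the average of $f$ over its neighbours.

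Let $i$ range over the first half of the coordinates and $j$ over the second half, and let superscripts denote flips. For a leaf $z$, the points $z^i,z^{ij},z^j$ lie in the backbone. Expanding about the averages of $f(z^i)$ and of $f(z^j)$ gives the first inequality in
$$\sum_{x\sim z}(f(x)-\tilde f(z))^2\le\frac2b\sum_{i,j}(f(z^i)-f(z^j))^2\le\frac4b\sum_{i,j}\Big[(f(z^i)-f(z^{ij}))^2+(f(z^{ij})-f(z^j))^2\Big].$$
Each backbone edge occurs for $b/2$ triples $(z,i,j)$. Therefore $D_1(\tilde f)\le3D_\lambda(f)$.

Let $\phi$ be $\tilde f$ minus its uniform mean, so that $\|\phi\|_2^2\le\frac32D_\lambda(f)$. For a leaf $z$ we have $\lambda(z)\le\Lambda\min\{1,\lambda(z)\}$ and $(f(z)-\tilde f(z))^2\le\frac1b\sum_{x\sim z}(f(z)-f(x))^2$. It follows that
$$V_\lambda(f)\le2\sum\lambda(f-\tilde f)^2+2\sum\lambda\phi^2\le\frac{2\Lambda}bD_\lambda(f)+2\|\phi\|_2^2+2\Lambda\sum_{z\in A}\phi(z)^2.$$
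For the first claim, bound the last sum by $\|\phi\|_2^2$. For the second, use (3), $\Lambda\le w$ and $w\ge b$. ∎

**Proof of Lemma 2.3.** The function $u(\beta)=\mathbb E_{\pi_\beta}H=-(\ln Z)'(\beta)$ is nonincreasing. So (1) gives
$$\ln(1+\mathbb V_{\rm rel})\le\sum_i(\beta_{i+1}-\beta_i)\big(u(\beta_i)-u(\beta_{i+1})\big).$$
For $0\le j<\log_2w$, put $t_j=2^{-j/2}+(2^j/w)^{1/2}$. Then $\sum_jt_j\le6$. By (4), $u$ drops by at most $C'Mt_j^2$ on $[j\ln2,(j+1)\ln2]$.

Cut this interval into $\lceil9C'Mt_j\rceil$ equal steps. The displayed sum is then at most $\sum_jt_j/9<\ln2$. The number of steps is at most $54C'M+\log_2w$. ∎

### A.3 Missing proofs: the masked Hamiltonian

Fix $\beta\in[0,\beta^*]$ and define two weights on all states:
$$\omega_1=e^{-\beta K+\beta|S|}\,\mathbf 1[\text{valid}],\qquad\omega_2=e^{-\beta K-\beta g|S|}.$$
Then $\pi_\beta$ is proportional to $\omega=\max\{\omega_1,\omega_2\}$. Although $\omega$ is not a product, both $\omega_1$ and $\omega_2$ are products over the groups. Write $\mathbb E_1,\mathbb E_2$ for their normalized expectations.

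In either weight, an active block contributes a factor $\lambda$ that equals $1$ on the backbone. Let $\zeta$ be the uniform mean of $\lambda$.

- In $\omega_1$, $\lambda$ is $e^\beta$ on holes and $0$ on other leaves, so $\zeta=\frac34+e^\beta\alpha_i$.
- In $\omega_2$, $\lambda$ is $e^{-\beta g}$ on all leaves, so $\zeta=\frac34+\frac14e^{-\beta g}$.

Within one group, level $k$ has mass
$$m_k\ \propto\ (1+\mathbf 1[k=2g])\,(e^\beta/2)^k\prod_{1\le j\le k-g}\zeta_j.\tag{8}$$
In particular,
$$m_{k+1}\ge\tfrac38e^\beta m_k\ge2m_k\qquad\text{when }\beta\ge2.\tag{9}$$

**Proof of Lemma 2.5.**

*Step 1: the levels of one group.* We claim that for all real $a_0,\dots,a_{2g}$,
$$\min_a\sum_km_k(a_k-a)^2\le\Gamma\sum_{k<2g}m_k(a_{k+1}-a_k)^2,\tag{10}$$
where $\Gamma=12$ for $\beta\ge2$ and $\Gamma=Cg^2$ for $\beta<2$.

For $\beta\ge2$, (9) gives
$$\sqrt{m_k}\,|a_k-a_{2g}|\le\sum_{j\ge k}2^{-(j-k)/2}\sqrt{m_j}\,|a_{j+1}-a_j|.$$
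Young's convolution inequality yields (10) with constant $(1-2^{-1/2})^{-2}<12$.

For $\beta<2$, the $\zeta_j$ of $\omega_1$ lie in $[\frac34,\frac34(1+10/w)]$, and $w\ge g$. The $\zeta_j$ of $\omega_2$ are equal and at most $1$. In both cases, (8) is within constant factors of a log-concave sequence. Take $a=a_{k^*}$, where $k^*$ is a mode of that sequence. Then $m_k\le Cm_j$ for every $j$ between $k$ and $k^*$. Cauchy–Schwarz along the path from $k$ to $k^*$, summed over $k$, gives (10).

*Step 2: one group.* Let $a_k$ be the mean of $f$ on level $k$, and let $V_k$ be the value of $V(f)$ for the weight restricted to that level. This restriction is a product of fixed bits, uniform bits and block weights $\lambda$. By Lemma 2.2, its Poincaré constant is at most $C$ when $\beta<2$, and at most $Cw/b$ always.

Consider the states of level $k$ in which $y_{k+2}=0$ and block $k+1-g$ is on the backbone. Omit either condition if its index is out of range. These states have mass at least $\frac38m_k$. Flipping $y_{k+1}$ maps them injectively to level $k+1$ and multiplies their weights by $e^\beta\ge1$. By (6),
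$$m_k(a_{k+1}-a_k)^2\le8(V_k+V_{k+1}+D'_k),$$
where $D'_k$ is the contribution of these edges to $D(f)$.

For the whole group, $V(f)$ equals $\sum_kV_k$ plus the left side of (10). So the group has Poincaré constant at most $Cg^2$ when $\beta<2$, and at most $Cw/b$ when $\beta\ge2$. The hypothesis of Theorem 2.4 gives $w\ge g^2b$. Tensorization now yields
$$\gamma(\omega_1),\ \gamma(\omega_2)\le Cw/b.$$

*Step 3: the two weights overlap.* If $\beta\le\frac12\ln2$, then under $\omega_2$ we have $m_k/m_0\le2\cdot2^{-k/2}$. So each block is active with probability at most $5\cdot2^{-g/2}$. If $\beta\ge\frac12\ln2$, an active block is at a leaf with probability at most $e^{-\beta g}\le2^{-g/2}$. Thus at every temperature
$$\mathbb E_2|S|\le5M2^{-g/2}\le\tfrac12.\tag{11}$$

The weights $\omega_1$ and $\omega_2$ agree on $\{S=\emptyset\}$, which by (11) has mass at least $|\omega_2|/2$. Apply (6) with $\nu$ equal to this common weight on the diagonal. If $a,a'$ are the means of $f$ under $\omega_1,\omega_2$, we obtain
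$$V_\omega(f)\le V_{\omega_1}(f)+V_{\omega_2}(f)+|\omega_2|(a-a')^2\le7\big(V_{\omega_1}(f)+V_{\omega_2}(f)\big).$$
Since $D_{\omega_1},D_{\omega_2}\le D_\omega$, we get $\gamma(\omega)\le Cw/b$. Hence $\tau_{\rm rx}\le2M(b+2)\gamma(\omega)\le CMw$.

*Step 4: the mean energy.* We have $\pi_\beta\le\omega_1/|\omega_1|$ on valid states and $\pi_\beta\le\omega_2/|\omega_2|$ on the others. So
$$-\mathbb E_1|S|\le\mathbb E_{\pi_\beta}H-M\le\mathbb E_1K+\mathbb E_2K+g\,\mathbb E_2|S|.$$
On the left, $\mathbb E_1|S|\le\frac43Me^\beta/w$. For $\beta<2$, the right side is at most $5M$, by $K\le2M$ and (11). For $\beta\ge2$, (9) bounds the expected value of $2g-k$ in each group by $\sum_{j\ge1}j(\frac83e^{-\beta})^j\le Ce^{-\beta}$. Also $g\,\mathbb E_2|S|\le gMe^{-\beta g}\le Me^{-\beta}$. This proves (4). ∎

**Proof of Lemma 2.6.** Take $\beta=\beta^*$, and use primes for quantities of $H'$. We have
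$$w^MZ_H(\beta^*)=|\omega|=|\omega_2|+\sum_{x\text{ valid}}\big(\omega_1(x)-\omega_2(x)\big).$$
The first term does not depend on the holes.

Fix the counters and the set $S$. The number of corresponding valid states is proportional to $\prod_{i\in S}\alpha_i$. On these states, $\omega_1-\omega_2$ is a nonnegative constant that does not depend on the holes. It is at least $\omega_1/2$ when $S\neq\emptyset$. Goodness gives $\alpha_i'\ge(1+\eta/2)\alpha_i$ for all $i$. Therefore
$$|\omega'|-|\omega|\ge\frac\eta4\,|\omega_1|\,\mathbb E_1|S|.$$

By (11), $|\omega_1|\ge|\omega_2|/2$, so $|\omega_1|\ge|\omega|/3$. By (9), each group is at level $2g$ with probability at least $1/2$. Under $\omega_1$, an active block is at a hole with probability $w\alpha_i/(\frac34+w\alpha_i)\ge1/7$. Hence $\mathbb E_1|S|\ge M/14$, and
$$|\omega'|/|\omega|\ge1+\eta M/168\ge1+3\varepsilon.\qquad∎$$

**Proof of Theorem 2.4.** Apply Lemma 2.1 with singleton cells, and apply Chernoff's bound to each $|A_i|$. An instance drawn from $\mathbb P_\rho$ fails to be $\rho$-good with probability at most
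$$M4^{-b}+2M\exp(-c\eta^22^b/w)\le\delta/4,\tag{12}$$
by the choice of $C_1$. For small $c_0$, Lemmas 2.3 and 2.5 give (P1), and give (P2) for a common schedule with at most $\ell$ steps. Here we use $\log_2w\le\ell/2$. Together with Lemma 2.6, this shows that (7) applies.

We can answer an evaluation at $x$ by inspecting the leaves of $S(x)$ one at a time, stopping at the first that is not a hole. A leaf that has not been inspected before is a hole with probability at most $1/2$. So $m$ evaluations inspect at most $2m$ new leaves in expectation.

By the chain rule, each new inspection adds at most
$${\rm KL}\Big({\rm Ber}\big(\tfrac{1+\eta}w\big)\,\Big\|\,{\rm Ber}\big(\tfrac1w\big)\Big)\le\frac{2\eta^2}w$$
to the divergence. Thus (7) gives $4m\eta^2/w\ge c\ln(1/\delta)$, that is,
$$m\ge c\,\frac{M^2w}{\varepsilon^2}\ln\frac1\delta=\Omega\Big(\frac{\ell\tau}{\varepsilon^2}\ln\frac1\delta\Big).$$
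Finally, $0\le H\le(g+3)M$. Jensen's inequality and (4) give $q\le\beta^*\mathbb E_{\pi_0}H\le CM\ln w$. ∎

### A.4 Missing proofs: sums of small factors

**Proof of Lemma 2.8.** For a cell $e$, let $W_e$ record its special position and the owners of its ordinary positions. Let $W=(W_e)_e$. All information quantities are computed under $\mathbb P_\rho$ unless stated otherwise. Put
$$\Delta=I(X;\Pi|W)-I(X;\Pi|Y,W),\qquad\mathcal I=I(X;\Pi|Y,W)+I(Y;\Pi|X,W).$$
Since $\mathcal I\le2\,{\rm Ent}(\Pi_\rho)$, it suffices to prove
$${\rm KL}(\Pi_\rho\|\Pi_0)\le\Delta\le320\rho^2\,\mathcal I/w.\tag{13}$$

*Step 1: the first inequality.* Condition on $W$. Under $\mathbb P_0$, the inputs $X,Y$ are independent, with the same marginals as under $\mathbb P_\rho$. Each transcript $\pi$ corresponds to a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. So $\mathbb P_0(\pi)=\mathbb P_\rho(\mathcal X_\pi)\mathbb P_\rho(\mathcal Y_\pi)$.

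Given $\pi$, the input $X$ lies in $\mathcal X_\pi$. Hence $I(X;\Pi)\ge\mathbb E\ln(1/\mathbb P_\rho(\mathcal X_\Pi))$, and likewise for $Y$. The divergence is therefore at most
$$I(X;\Pi)+I(Y;\Pi)-{\rm Ent}(\Pi)=I(X;\Pi)-I(X;\Pi|Y).$$
Now average over $W$ and use convexity of the divergence.

*Step 2: reduction to one cell.* Order the cells and let $B_e=(W_{-e},X_{<e},Y_{>e})$. The chain rule and independence of the cells give
$$\begin{aligned}I(X;\Pi|W)&\le\textstyle\sum_eI(X_e;\Pi|W_e,B_e),\\ I(X;\Pi|Y,W)&\ge\textstyle\sum_eI(X_e;\Pi|Y_e,W_e,B_e),\\ I(Y;\Pi|X,W)&\ge\textstyle\sum_eI(Y_e;\Pi|X_e,W_e,B_e).\end{aligned}$$
Given $B_e$, the variables $X_{>e}$ and $Y_{<e}$ are independent of each other and of cell $e$. They act as private coins. So it suffices to prove the second inequality of (13) for a single cell and a channel of the form $\mathbb P(\pi|x,y)=F_\pi(x)G_\pi(y)$.

*Step 3: an upper bound on $\Delta$ for one cell.* Fix a position $j$ and the owners of all other positions. Let $p_{st}$ be the law of $\Pi$ when $(X_j,Y_j)=(s,t)$ and the other positions are ordinary. Then $p_{st}(\pi)$ is a function of $s$ times a function of $t$. With $\hat s=2s-1$ and $\hat t=2t-1$, we can therefore write
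$$p_{st}=\bar p\,(1+\sigma\hat s)(1+\sigma'\hat t).$$
Here $\bar p=\frac14\sum p_{st}$, and $\sigma,\sigma'\in[-1,1]$ are functions of $\pi$. Each $p_{st}$ has total mass $1$, so $\sum_\pi\bar p\sigma\sigma'=0$.

Write $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, and put
$$d_1=d(p_{00},p_{10}),\qquad d_2=d(p_{00},p_{01}),\qquad\Psi_j=d_1^2+d_2^2.$$
Given $W$, the inputs are dependent only at $J$. So data processing gives
$$\Delta=I(X;Y|W)-I(X;Y|\Pi,W)\le I(X_J;Y_J|W)-I(X_J;Y_J|\Pi,W).$$
For a fixed $W$ with $J=j$, the last difference equals
$$\mathbb E\ln\frac{\mathbb P(\pi|s)\,\mathbb P(\pi|t)}{\mathbb P(\pi)\,p_{st}(\pi)}=\mathbb E\ln\frac{\bar p(\pi)}{\mathbb P(\pi)}+\mathbb E\ln\big[(1+\rho\sigma'\hat s)(1+\rho\sigma\hat t)\big].$$
The first term is at most $0$. The second is at most
$$\rho\,\mathbb E[\sigma'\hat s+\sigma\hat t]=\rho^2\sum_\pi\bar p\,(\sigma^2+\sigma'^2).$$

Next,
$$\sum_\pi\bar p\sigma^2=\frac12\sum_t\sum_\pi\frac{(p_{1t}-p_{0t})^2}{2(p_{1t}+p_{0t})}\le\frac12\sum_td(p_{0t},p_{1t})^2,$$
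and symmetrically for $\sigma'$. The identity $p_{00}p_{11}=p_{01}p_{10}$ gives $d(p_{00},p_{11})=d(p_{01},p_{10})\le d_1+d_2$. Hence $d(p_{01},p_{11})\le d_1+2d_2$ and $d(p_{10},p_{11})\le2d_1+d_2$. It follows that $\sum\bar p(\sigma^2+\sigma'^2)\le5\Psi_j$. Averaging over $J$ and the owners,
$$\Delta\le\frac{5\rho^2}w\sum_j\mathbb E\Psi_j.\tag{14}$$

*Step 4: a lower bound on $\mathcal I$ for one cell.* Let $N_j$ be the owner's bit at an ordinary position $j$. Given $W$, these bits are independent of each other and of $(X_J,Y_J)$. The chain rule gives
$$\mathcal I\ge\frac1w\sum_i\sum_{j\ne i}I(N_j;\Pi\,|\,X_i,Y_i,W,J=i).$$

Let $I^\circ$ denote information under the law in which all $w$ positions are ordinary, and let $O$ be the list of their owners. Each value of $(X_i,Y_i)$ has probability at least $1/8$ when $i$ is special, and at most $1/2$ when $i$ is ordinary. So each summand is at least
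$$\tfrac14I^\circ(N_j;\Pi|X_i,Y_i,O)\ge\tfrac14I^\circ(N_j;\Pi|O).$$

If a uniform bit selects between laws $p$ and $p'$, its mutual information with the sample is at least $d(p,p')^2/4$. This follows from ${\rm KL}\ge d^2$ and the triangle inequality. Averaging over the owner of $j$ gives $I^\circ(N_j;\Pi|O)\ge\mathbb E\Psi_j/8$. Therefore $\mathcal I\ge\frac1{64}\sum_j\mathbb E\Psi_j$. With (14), this proves (13). ∎

**Proof of Theorem 2.7.** The Gibbs distribution is the product of the block weights $\lambda_i=e^{-\beta(h_i-1)}$. Each cell contains at most one hole, so Lemma 2.1 applies. When all hole sets are scattered, Lemma 2.2 gives $\tau_{\rm rx}\le2Mb\cdot Cw/b\le\tau$.

In each block, $h_i=2$ has probability at most $e^{-\beta}$, and $h_i=0$ has probability at most $e^\beta/w$. So (4) holds, and Lemma 2.3 supplies a common schedule with at most $\ell$ steps.

Let $\zeta_i$ be the uniform mean of $\lambda_i$ at $\beta^*$. Then $\zeta_i-3/4$ is an average of $2^b/(4w)$ independent variables in $[0,1/2]$, one per cell. Only the special positions depend on $\rho$, so
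$$\mathbb E_\eta\zeta_i-\mathbb E_0\zeta_i=\frac{\eta\,(w+w^{-1}-2)}{16w}\ge\frac\eta{32}.$$

Call an instance $\rho$-good if all hole sets are scattered and all $\zeta_i$ are within $\eta/200$ of their means under $\mathbb P_\rho$. Hoeffding's inequality gives (12) again. Passing from a $0$-good to an $\eta$-good instance multiplies each $\zeta_i\le5/4$ by at least $1+\eta/60$. It therefore multiplies $Z(\beta^*)$ by at least $1+10\varepsilon$. Thus (7) applies.

Fix the coins of the algorithm. To evaluate $H(x)$, Alice and Bob each announce the sum of their bits at the leaves of $x$. The transcript of $m$ evaluations has entropy at most $2m\ln(M+1)$. Apply Lemma 2.8 and average over the coins to get
$$c\ln\frac1\delta\le\frac{1280\,\eta^2m\ln(M+1)}w.$$
Rearranging proves the theorem. ∎

**Proof of Corollary 2.9.** Use the preceding construction with $\delta=1/4$ and $\tau=C\ell\ln\ell$ for a large $C$. Choose $b$ as for accuracy $\ell^{-2}$, so that (12) holds for every $\varepsilon\ge1/n$. Then $n=Mb=\Theta(\ell\ln\ell)$ and $\tau=\Theta(n)$. The lower bound becomes $\Omega(n^2/(\varepsilon^2\ln^2n))$.

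The sampler of a single block has relaxation time $O(w)=O(\ln n)$. Its least stationary probability is at least $2^{-b}w^{-2}=n^{-O(1)}$. So $O(\ln^2n)$ updates bring a block within total variation distance $1/(8M)$ of stationarity. With probability at least $7/8$, every block receives that many updates within $O(M\ln^2n)=O(n\ln n)$ steps. ∎

### A.5 Analysis of the matching algorithms

**Proof of Theorem 2.10.** We may take $\ell$ to be the actual length of the schedule. Write $\pi_i=\pi_{\beta_i}$ and $P_i=\mathcal G_{H,\beta_i}^{\lceil3\tau\rceil}$. The nontrivial eigenvalues of $P_i$ lie in $[0,e^{-3}]$. On paths $(x_0,\dots,x_{\ell-1})$, define
$$p^\to=\pi_0(x_0)\prod_{i=1}^{\ell-1}P_i(x_{i-1},x_i),\qquad p^\leftarrow=\pi_\ell(x_{\ell-1})\prod_{i=1}^{\ell-1}P_i(x_i,x_{i-1}).$$
By reversibility, $p^\leftarrow/p^\to=U/Q$, where $U=\exp\big(-\sum_{i<\ell}(\beta_{i+1}-\beta_i)H(x_i)\big)$. Given its starting state, a path in either direction costs $O(\ell\tau)$ evaluations.

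*The path laws overlap.* Let $\psi_i=\sqrt{\pi_i}$, $\kappa_i=\langle\psi_i,\psi_{i+1}\rangle$ and $s_i=\sqrt{1-\kappa_i^2}$. By (1) and (P2), $\prod\kappa_i^{-2}\le2$. Hence $\sum s_i^2\le\ln2$.

The symmetric matrix $\tilde P_i(x,x')=\sqrt{P_i(x,x')P_i(x',x)}$ is similar to $P_i$ and fixes $\psi_i$. Write $\tilde P_i\cdots\tilde P_1\psi_0=a_i\psi_i+r_i$ with $r_i\perp\psi_i$. Then $a_0=1$, $r_0=0$, $|a_i|\le1$, and
$$a_{i+1}\ge\kappa_ia_i-s_i\|r_i\|,\qquad\|r_{i+1}\|\le e^{-3}(s_i+\|r_i\|).$$
The second recursion gives $\sum\|r_i\|^2\le19^{-2}\sum s_i^2$. Unrolling the first and applying Cauchy–Schwarz,
$$\mathbb E^\to\sqrt{U/Q}=\sum\sqrt{p^\to p^\leftarrow}=a_\ell\ge2^{-1/2}-\frac{\ln2}{19}>\frac23.$$
Since $\mathbb E^\to U=Q$, the Paley–Zygmund inequality gives $p^\to(U\ge Q/9)\ge1/9$.

*The estimator.* Let $\hat u$ be the largest value of $U$ on a large constant number of forward paths. By the last bound and Markov's inequality, $Q/9\le\hat u\le CQ$ with probability at least $0.99$. Assume this, and put
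$$\theta=\mathbb E^\to\min\{1,U/\hat u\},\qquad\theta'=\mathbb E^\leftarrow\min\{1,\hat u/U\}.$$
Then $Q=\hat u\theta/\theta'$, and $\theta,\theta'\ge c$. So it suffices to estimate both within additive error $c'\varepsilon$. For $\theta$, use $O(\varepsilon^{-2})$ independent forward paths.

For $\theta'$, draw forward paths and accept each with probability $\min\{1,U/\hat u\}$. A constant number of attempts succeeds with probability at least $0.99$. The accepted path has law at most $p^\leftarrow/\theta'$, so its endpoint has bounded density with respect to $\pi_\ell$. A constant number of steps of $P_\ell$ brings it within total variation distance $0.01$ of $\pi_\ell$.

Continue this chain for $N=O(\varepsilon^{-2})$ steps of $P_\ell$, and launch a backward path from each state. At stationarity, the resulting values of $\min\{1,\hat u/U\}$ have mean $\theta'$, and their covariance at lag $k$ is at most $e^{-3k}$. Their average therefore has variance $O(1/N)$.

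By Chebyshev's inequality, the procedure estimates $Z(\beta^*)=2^nQ$ with success probability at least $3/4$, at cost $O(\ell\tau/\varepsilon^2)$. The median of $O(\ln(1/\delta))$ independent repetitions proves the first claim.

*Sums.* For an $M$-sum, the Gibbs sampler picks a uniform block and applies that block's sampler. So each block sampler has spectral gap at least $M/\tau$, and in particular $\tau\ge M$. Let a *sweep* apply one step in every block independently. A sweep is reversible, has nonnegative eigenvalues, and has gap at least $M/\tau$. We may therefore replace each $P_i$ by $\lceil3\tau/M\rceil$ sweeps.

A sweep needs the $M$ energy changes of its proposed flips, each of which lies in $\{-2,\dots,2\}$. Given the current energy, one evaluation returns any subset sum of these changes. By the coin-weighing theorem, $O(M/\ln M)$ evaluations determine all of them. Each $P_i$ then costs $O(\tau/\ln M)$ evaluations, which proves the second claim. ∎
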